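\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\def\st{\operatorname{St}}
\def\enc{\operatorname{StEnc}}
\def\dec{\operatorname{StDec}}
\def\E{\operatorname{\mathbf E}}
\def\F{\mathbb F}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{How Complex Must a Stegosystem Be\\ to Deceive a Simple Observer?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is known that for some sources of $n$-bit covertexts with entropy at
least $n-1$, every fast perfectly secure stegosystem has exponential
Kolmogorov complexity. Perfect security, however, protects against an
observer who knows the whole source. We ask what happens if she knows the
stegosystem and only $k$ further bits, and sees $m$ messages. We consider
keyless stegosystems that draw one covertext per message and keep no memory
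between messages. For any fixed speed of transmission in $(0,1)$, the
complexity needed to keep her advantage at most $\epsilon$, in the worst
case over such sources, is $\Theta(m(k+m)/\epsilon^2)$. This holds for
large $n$, $k\ge2n$ and sufficiently small $\epsilon$, as long as
$m(k+m)/\epsilon^2\le2^n$. The term quadratic in $m$ disappears if the $m$
messages are encoded jointly, or if the stegosystem is not disclosed.
\end{abstract}

\section{Introduction}

In steganography a sender, Alice, disguises a secret as an ordinary message
(a covertext), such as a photograph or a letter. The recipient, Bob, must be
able to read the secret, while an observer, Eve, should find nothing unusual
in the traffic. In the model of Cachin \cite{ca}, covertexts come from a
probabilistic source, and perfect security means that Alice's messages have
exactly the distribution of this source.

For i.i.d.\ and finite-memory sources, B.~Ryabko and D.~Ryabko constructed
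simple perfectly secure systems whose speed approaches the entropy
\cite{rr}. They also showed that no such construction covers all sources
\cite{rk}. If the source is uniform on a set $X\subset\{0,1\}^n$ of size
$2^{n-1}$ and of maximal Kolmogorov complexity, then a perfectly secure
system that hides $\delta n$ bits per covertext has complexity
$2^{\Omega(n)}$. They proposed this as an explanation of why it is hard to
hide information in texts and images.

That theorem charges Alice for every bit she knows about the source, and
gives Eve the source for free. An example shows how much depends on this.
Let Alice ignore the source and send $n$ bits of her encrypted secret, so
that her message is uniform on $\{0,1\}^n$. Fix a test that Eve may apply to
one message, and choose $X$ at random. By Hoeffding's inequality, the
averages of the test over $X$ and over $\{0,1\}^n$ differ by more than
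$\epsilon$ with probability at most $2\exp(-2^n\epsilon^2)$. There are at
most $2^k$ tests of complexity at most $k$. So for large $n$ and almost all
$X$, no test of complexity $2^{n/2}$ has advantage above $2^{-n/5}$. The
typical hard source of \cite{rk} is thus very easy if Eve is simple and sees
one message.

It is therefore natural to measure both parties in the same units. Suppose
that Eve knows the stegosystem, has $k$ further bits of arbitrary
information, and sees $m$ messages. How complex must the stegosystem be to
keep her advantage at most $\epsilon$? We keep the protocol of \cite{rk},
used independently for each message, and the condition that the entropy of
the source is at least $n-1$. For any fixed speed $\delta\in(0,1)$, the
answer in the worst case over the source is
\begin{equation}\label{eq:law}
 \Theta\!\left(\frac{m(k+m)}{\epsilon^2}\right),
\end{equation}
provided that $n$ is large, $k\ge2n$, $\epsilon$ is below a constant
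depending on $\delta$, and $m(k+m)/\epsilon^2\le2^n$.

The two terms of (\ref{eq:law}) have different meanings. The first says that
each bit Eve knows costs Alice about $m/\epsilon^2$ bits. The second says
that Eve can also win by waiting: when $m>k$, the lower bound is enforced by
tests that need only $O(\log n)$ bits besides the stegosystem. At the end of
its range the lower bound becomes $\Omega(2^n)$, and so contains the main
theorem of \cite{rk}. It applies even to systems that only hide one bit with
constant probability. The upper bound extends to all sources at the cost of
a factor of at most $n^2$. Hence, when $k$, $m$ and $1/\epsilon$ are
polynomial in $n$, a stegosystem of polynomial complexity always suffices,
however complex the source is. As in \cite{rk}, running time is not
restricted.

Observers with bounded descriptions or limited knowledge of the source
appear in \cite{dirr,lrw}, where the questions concern the number of draws
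from the source and the right definition of security. The work closest to
our upper bound is the regularity lemma of Trevisan, Tulsiani and Vadhan
\cite{ttv} and its refinements \cite{vz}: a model of a distribution is
corrected until no simple test rejects it. Tests that are given the model
are treated in \cite{oi,dt}, and product distributions in \cite{mpv,dt}. We
use the same iteration. Combined with the usual hybrid argument, it gives
$O(m^2(k+mn)/\epsilon^2)$ for our problem, which exceeds (\ref{eq:law}) by a
factor of at least $m$. To remove the loss we use the chain rule for
likelihoods, in the spirit of \cite{agk}, and describe a sample by its
position in a fixed list, as in \cite{hjmr}. The lower bounds for such
models that we know of \cite{ttv,wa,ccl} concern tests that see one sample.
Ours matches the upper bound in $k$, $m$ and $\epsilon$ simultaneously, and
it holds although Alice is given a true covertext, which she may modify
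without having any model at all. Random sign perturbations and their
detection by quadratic statistics, on which it relies, are familiar from
uniformity testing \cite{pa}.

\section{Preliminaries}

Let $A=\{0,1\}$. A \emph{source} is a distribution $P$ on $A^n$, and $U$ is
the uniform one. We write $P(f)$ for the expectation of $f$, $h(P)$ for the
Shannon entropy and $D$ for the Kullback--Leibler divergence. Logarithms are
binary, so $D(P\|U)=n-h(P)$. The secret $y$ is a sequence of independent
equiprobable bits, independent of the covertext; one may think of it as
encrypted with a one-time pad.

\begin{definition}[stegosystem]
A stegosystem $\st$ is a pair of maps $\enc:A^n\times\{0,1\}^L\to A^n$ and
$\dec:A^n\to\{0,1\}^*$, for some $L$, such that $\dec(\enc(x,y))$ is always
a prefix of $y$. The length of this prefix is denoted by $t$. The speed of
transmission for a source $P$ is $v(\st)=\E t/n$, where $x\sim P$.
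\end{definition}

Let $\kappa(x,x')$ be the probability over $y$ that $\enc(x,y)=x'$. Correct
decoding implies
\begin{equation}\label{eq:kappa}
 \kappa(x,x')\le2^{-|\dec(x')|}.
\end{equation}
The \emph{output distribution} is $S(x')=\sum_xP(x)\kappa(x,x')$. Each use of
the system takes a new covertext and a newly encrypted secret, so $m$
messages have distribution $S^m$.

We write $K$ for prefix Kolmogorov complexity \cite{lv}, identifying finite
functions with their tables. Programs can be concatenated without
separators, and under any fixed condition at most $2^k$ objects have
complexity at most $k$.

\begin{definition}[security against simple observers]
A test is a function $W:(A^n)^m\to[0,1]$ with rational values (the
probability of raising an alarm). Its advantage is $|P^m(W)-S^m(W)|$. A
stegosystem is $(k,m,\epsilon)$-secure for $P$ if every test with
$K(W\mid\st,m)\le k$ has advantage at most $\epsilon$.
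\end{definition}

The test may depend on $P$ in any way. A perfectly secure system, that is,
one with $S=P$, is $(k,m,\epsilon)$-secure for all values of the parameters.

We shall use three standard facts. Here $\theta=(\theta_s)$ is a vector of
independent equiprobable signs.
\begin{itemize}
\item[(F1)] If $\sum\alpha_s^2\le1$, then $\sum\alpha_s\theta_s$ has fourth
moment at most $3$, has sixth moment at most $15$, and exceeds $u>0$ with
probability at most $e^{-u^2/2}$. The average of $N$ numbers drawn without
replacement from a population in $[0,1]$ exceeds its mean by $u$ with
probability at most $e^{-2Nu^2}$ \cite{ho}.
\item[(F2)] If $F$ is convex and $\Lambda$-Lipschitz in the Euclidean norm,
then $\Pr(F(\theta)>\E F+u)\le e^{-u^2/(8\Lambda^2)}$
\cite[Theorem 6.10]{blm}.
\item[(F3)] There is an absolute constant $c_0\in(0,1)$ such that, for
$1/4\le q'<q\le3/4$ and $J=\lceil mq'\rceil$,
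\[
 \Pr(\mathrm{Bin}(m,q)\ge J)-\Pr(\mathrm{Bin}(m,q')\ge J)
 \ge c_0\min\{1,\sqrt m\,(q-q')\}.
\]
Indeed, the derivative of the tail in the parameter $u$ is
$m\Pr(\mathrm{Bin}(m-1,u)=J-1)$. By Stirling's formula this is
$\Omega(\sqrt m)$ for $q'\le u\le\min\{q,q'+m^{-1/2}\}$.
\end{itemize}

\section{Main results}

\begin{theorem}\label{th:up}
There are constants $C$ and $n_0$ with the following property. Let
$n\ge n_0$, $k\ge n$, $m\ge1$, $d\ge1$ and $m2^{-n}\le\epsilon\le1$. For
every source $P$ on $A^n$ with $h(P)\ge n-d$ there is a
$(k,m,\epsilon)$-secure stegosystem such that
\[
 v(\st)\ge\frac{h(P)-\log(n+1)}{n}-\epsilon,
 \qquad
 K(\st)\le C\,\frac{md\,(k+md)}{\epsilon^2}.
\]
\end{theorem}

\begin{theorem}\label{th:low}
For every $\delta\in(0,1)$ there are positive $c$, $\epsilon_0$ and $n_0$
with the following property. Let
\begin{equation}\label{eq:range}
 n\ge n_0,\quad k\ge2n,\quad m\ge1,\quad 0<\epsilon\le\epsilon_0,\quad
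 m(k+m)/\epsilon^2\le2^n .
\end{equation}
Then there is a source $P$ on $A^n$ with $\max_xP(x)\le2^{1-n}$ for which
every $(k,m,\epsilon)$-secure stegosystem with $\Pr(t\ge1)\ge\delta$
satisfies
\[
 K(\st)\ge c\,\frac{m(k+m)}{\epsilon^2}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Fix $\delta\in(0,1)$. In the range (\ref{eq:range}), with suitable
$\epsilon_0$ and $n_0$, the least complexity of a $(k,m,\epsilon)$-secure
stegosystem of speed at least $\delta$, maximized over the sources with
$h(P)\ge n-1$, is $\Theta(m(k+m)/\epsilon^2)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:up} with $d=1$. For the lower bound put
$q=\Pr(t\ge1)$. By (\ref{eq:kappa}), $|\dec(x)|\le\log(1/S(x))$. Averaging
over the words that decode to a non-empty message gives
$\E t\le q\log(2^n/q)\le qn+1$. So speed $\delta$ implies $q\ge\delta/2$ for
large $n$, and Theorem~\ref{th:low} applies.
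\end{proof}

Taking $m=1$, $k=2n$ and $\epsilon^2=(2n+1)2^{-n}$ gives the bound
$\Omega(2^n)$, in particular for perfectly secure systems. The same bound
holds for the constant advantage $\epsilon_0$, with $k=2n$ and
$m=\lfloor\epsilon_02^{n/2-1}\rfloor$.

\begin{proof}[Proof of Theorem~\ref{th:up}]
Alice will generate her messages from a model $Q$ of the source, initially
uniform. We show that a test which breaks the system yields, together with a
few covertexts, a model closer to $P$ in divergence. The number of bits
needed to describe the new model is proportional to the decrease of the
divergence, and the total decrease is at most $d$. Decreasing $\epsilon$ by
a factor of less than $2$, we may assume that it is a power of $2$. Put
$\gamma=\epsilon^2/(32m)$, so that $\log(1/\gamma)=O(n)$.

\emph{From a model to a stegosystem.} We use arithmetic decoding, as in
\cite{sa}. Call $Q$ dyadic if its probabilities are multiples of $2^{-L}$
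for some $L$. For such $Q$, split $\{0,1\}^L$, ordered lexicographically,
into consecutive intervals $I_x$ of sizes $2^LQ(x)$. The encoder of the
system $\st[Q]$ ignores its covertext and outputs the word $x$ with
$y\in I_x$. The decoder returns the longest common prefix of $I_x$ (the
empty word if $Q(x)=0$). The output distribution is $Q$.

If $Q(x)>0$ and $\dec(x)=u$, then either $I_x=\{u\}$ or $I_x$ contains
$u10\dots0$. Hence $\dec$ is injective on the support of $Q$. Let
$\ell(x)=\min\{|\dec(x)|,n\}$ on this support and $\ell(x)=n$ elsewhere. At
most $2^i$ words have $\ell(x)=i$, so
\begin{equation}\label{eq:ell}
 \E t\ge Q(\ell),\qquad h(P')\le P'(\ell)+\log(n+1)
 \quad\text{for every source }P'.
\end{equation}
The test $\ell(x_1)/n$ has complexity $O(1)$ given $\st[Q]$ and $m$. So if
$\st[Q]$ is $(k,m,\epsilon)$-secure, then $Q(\ell)\ge P(\ell)-\epsilon n$,
and the bound on the speed follows. It remains to find a secure system of
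this form with a short description.

\emph{From a test to a better model.} Let $Q$ have positive rational
probabilities, and let $|P^m(W)-Q^m(W)|\ge\epsilon/2$. Put $f=W-Q^m(W)$, let
$\lambda=\pm\epsilon/4$ have the sign of $P^m(f)$, and define a distribution
on $(A^n)^m$ by $R=(1+\lambda f)Q^m$. Since $\ln(1+u)\ge u-u^2$ for
$|u|\le1/4$,
\begin{equation}\label{eq:gain}
 P^m\bigl(\log(R/Q^m)\bigr)\ge\epsilon^2/8-\epsilon^2/16=2m\gamma.
\end{equation}
For $0\le j<m$ and $z\in(A^n)^j$, let $Q_z$ be the conditional distribution
under $R$ of the $(j+1)$st word, given that the first $j$ words are $z$. It
is positive and rational. The ratio $Q_z(x)/Q(x)$ is a quotient of two
numbers in $[3/4,5/4]$, so $|\log(Q_z/Q)|<1$. Define
\[
 G(z)=P\bigl(\log(Q_z/Q)\bigr)=D(P\|Q)-D(P\|Q_z).
\]
By the chain rule the left side of (\ref{eq:gain}) is $\sum_{j<m}P^j(G)$.
Fix $j$ with $P^j(G)\ge2\gamma$.

For $0\le i\le\log(1/\gamma)$ let
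$Z_i=\{z\in(A^n)^j:2^i\gamma\le G(z)<2^{i+1}\gamma\}$, and put
$p_i=P^j(Z_i)$ and $u_i=U^j(Z_i)$. Outside these sets $G<\gamma$, so
$\sum_ip_i2^i\ge1/2$. The sets $Z_i$ and the complement of their union form
a partition with $O(n)$ parts, and $D(P^j\|U^j)\le md$. The data processing
inequality therefore gives $\sum_ip_i\log(1/u_i)\le md+O(\log n)\le md+k$.
Thus
\[
 \sum_ip_i\bigl(k+\log(1/u_i)\bigr)\le2(k+md)\le4(k+md)\sum_ip_i2^i ,
\]
and we can fix $i$ with $p_i>0$ and
\begin{equation}\label{eq:cost}
 k+\log(1/u_i)\le2^{i+2}(k+md).
\end{equation}

\emph{Describing the better model.} We have to name a good $z$ without
describing $P$. Consider all vectors $\nu\in[0,1]^{A^n}$ whose entries are
multiples of $\gamma2^{-n-3}$. Let $G_\nu(z)$ be a rational number within
$\gamma/8$ of $\sum_x\nu(x)\log(Q_z(x)/Q(x))$, computed by a fixed
algorithm. Let $\mathcal F$ be the family of all sets
\[
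 \{z\in(A^n)^j:G_\nu(z)\ge(2^{i'}-1/4)\gamma\},
 \qquad 0\le i'\le\log(1/\gamma).
\]
It is computable from $Q,W,\lambda,j$, and $\log|\mathcal F|=O(n2^n)$. If
$\nu$ is obtained by rounding $P$, then $|G_\nu-G|\le\gamma/4$. So some
$Z\in\mathcal F$ contains $Z_i$ and has $G\ge2^{i-1}\gamma$ at all its
points.

Put $b=\lceil\log(1/u_i)\rceil\le mn$. A list of
$2^b\lceil1+\log|\mathcal F|\rceil$ independent uniform points meets, with
positive probability, every member of $\mathcal F$ of uniform measure at
least $2^{-b}$. The first list with this property can be found by exhaustive
search. It contains a point $z\in Z$, whose position takes $b+O(n)$ bits.
Naming $\lambda$, $j$ and $b$ takes $O(n)$ bits. Thus, given $Q$ and $W$, we
can describe in $b+O(n)$ bits a model $Q_z$ with
$D(P\|Q_z)\le D(P\|Q)-2^{i-1}\gamma$.

\emph{The iteration.} Start with $Q=U$. Round $Q$ by a fixed rule to a
dyadic $\widetilde Q$ within total variation distance $\epsilon/(2m)$. If
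$\st[\widetilde Q]$ is $(k,m,\epsilon)$-secure, stop. Otherwise there is a
test $W$ with $K(W\mid\st[\widetilde Q],m)\le k$ and
$|P^m(W)-Q^m(W)|\ge\epsilon/2$. Replace $Q$ by $Q_z$ and repeat.

By (\ref{eq:cost}), one round, including the program for $W$, is described
in $k+b+O(n)=O(2^i(k+md))$ bits. The divergence is initially at most $d$ and
is never negative. So the process stops, and the sum of the numbers $2^i$
over all rounds is at most $2d/\gamma=64md/\epsilon^2$. The parameters
$n,m,\epsilon$, followed by the descriptions of the rounds, determine the
final system. This proves the bound on $K(\st)$.
\end{proof}

For the lower bound we identify $A^n$ with $\F_2^n$. Inner products and
norms are taken with respect to $U$, and $\|\cdot\|$ is the $L^2$ norm. Let
$\chi_s(x)=(-1)^{s\cdot x}$ and $\widehat f(s)=\langle f,\chi_s\rangle$.
Call a set $\Sigma$ of non-zero vectors \emph{separating} if
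$\sum_{s\in\Sigma}\chi_s(z)\le\frac34|\Sigma|$ for all $z\ne0$. The first
lemma combines two known constructions: random sets of small bias, and
Maiorana--McFarland functions (see \cite{car}).

\begin{lemma}\label{l:sets}
(a) If $6n\le N<2^n$, there is a set $\Sigma$ of $N$ non-zero vectors with
$\sum_{s\in\Sigma}\chi_s(z)\le N/2$ for all $z\ne0$.

(b) If $6n\le2^r$ and $4^r<2^n$, there is a function $H:A^n\to\{-1,1\}$ with
$\widehat H(0)=0$ and all $\widehat H(s)\in\{0,\pm2^{-r}\}$, such that
$\Sigma=\{s:\widehat H(s)>0\}$ is separating and $|\Sigma|\ge4^r/2$.
\end{lemma}

\begin{proof}
(a) For $z\ne0$ the mean of $\chi_s(z)$ over $s\neq0$ is negative. By (F1),
a random set fails at a given $z$ with probability at most
$e^{-N/8}<2^{-n}$.

(b) Take a set $\Gamma\subset\F_2^{n-r}$ of size $2^r$ from (a), and a
bijection $\pi:\F_2^r\to\Gamma$. Put $H(z_1,z_2)=(-1)^{\pi(z_1)\cdot z_2}$.
Then $\widehat H(s_1,s_2)=2^{-r}(-1)^{s_1\cdot\pi^{-1}(s_2)}$ if
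$s_2\in\Gamma$, and $\widehat H(s_1,s_2)=0$ otherwise. Consequently,
\[
 2\sum_{s\in\Sigma}\chi_s(z)=\sum_{s\in\F_2^r\times\Gamma}\chi_s(z)+2^rH(z).
\]
At $z=0$ this gives $2|\Sigma|=4^r+2^r$. At $z\ne0$ the right side is at
most $4^r/2+2^r\le\frac34(4^r+2^r)$.
\end{proof}

The second lemma turns a quadratic statistic into a test with values in
$[0,1]$. It is accurate even when the advantage is very small.

\begin{lemma}\label{l:test}
Let $\Phi:A^n\times A^n\to[-1,1]$ be symmetric, and define
\[
 Y=\prod_{\alpha,\beta=1}^{j}
   \Bigl(1+\frac{\mathrm i}{j}\Phi(x_\alpha,x_{j+\beta})\Bigr),
 \qquad W_\Phi=\frac12+\frac14\operatorname{Im}Y,
\]
where $\mathrm i^2=-1$. Then $0\le W_\Phi\le1$. If $\mu$ is a source for
which the integral operator with kernel $\Phi$ has norm at most $\sigma$ on
$L^2(\mu)$, then
\[
 \mu^{2j}(W_\Phi)=\frac12+\frac j4\,\mu^2(\Phi)+O(j^2\sigma^2),
\]
with an absolute implied constant.
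\end{lemma}

\begin{proof}
We have $|Y|\le(1+j^{-2})^{j^2/2}<2$, which gives the first claim. Taylor's
formula shows that, for complex $u$,
\begin{equation}\label{eq:taylor}
 |(1+u)^j-1-ju|\le2j^2|u|^2\qquad\text{if }|1+u|\le e^{1/j}.
\end{equation}
Below all words are independent with distribution $\mu$. Put
$\phi(z)=\E_x\Phi(x,z)$ and $\psi(z,z')=\E_x\Phi(x,z)\Phi(x,z')$. The bound
on the norm gives $\E\psi=\E\phi^2\le\sigma^2$ and
$\E\psi^2\le\sigma^2\E\Phi^2\le\sigma^2$. Define $\zeta$, a function of
$x_1,\dots,x_j$, by
\[
 1+\zeta=\E_z\prod_{\alpha=1}^j\bigl(1+\mathrm i\Phi(x_\alpha,z)/j\bigr).
\]
Independence and (\ref{eq:taylor}) give
\begin{align*}
 \E(1+\zeta)&=\E\bigl(1+\mathrm i\phi(z)/j\bigr)^j
             =1+\mathrm i\mu^2(\Phi)+O(\sigma^2),\\
 \E|1+\zeta|^2&=\E\bigl(1+\mathrm i(\phi(z)-\phi(z'))/j
                  +\psi(z,z')/j^2\bigr)^j=1+O(\sigma^2).
\end{align*}
In both lines the base of the power is an average of numbers of modulus at
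most $1+j^{-2}$, so (\ref{eq:taylor}) applies. It follows that
$\E|\zeta|^2=\E|1+\zeta|^2-2\operatorname{Re}\E(1+\zeta)+1=O(\sigma^2)$.
Finally, $|1+\zeta|\le e^{1/j}$, and one more application of
(\ref{eq:taylor}) yields
$\E Y=\E(1+\zeta)^j=1+\mathrm ij\mu^2(\Phi)+O(j^2\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
The source will be a perturbation of the uniform distribution by $N$
characters with random signs, where $N$ is of order $m(k+m)/\epsilon^2$. A
system that transmits anything must randomize its input. We show that, for
all but an exponentially small fraction of the sign vectors, it then either
introduces a visible bias of its own or weakens the perturbation by a
constant factor. Eve detects the weakening with a linear statistic if
$m\le k$, and with a quadratic one if $m>k$. Counting the simple systems
finishes the proof.

Put $\eta=\delta/64$ and fix a rational $a$ with $0<a\le\eta/22$. All
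constants below depend on $\delta$ only, and $\epsilon_0$ and $n_0$ are
chosen last.

\emph{The characters.} If $m\le k$, let $k'$ be the largest power of $4$
with $k'\le k/4$. Let $M$ be the largest power of $2$ with
\begin{equation}\label{eq:M}
 M\le(c_0a^2\eta/16)^2\,m/\epsilon^2 ,
\end{equation}
and put $N=k'M$. For small $\epsilon_0$ we have $6n\le N<2^n$. Take the
first set $\Sigma$ given by Lemma~\ref{l:sets}(a), and split it into $M$
consecutive blocks of size $k'$.

If $m>k$, put $j=\lfloor m/2\rfloor\ge n$ and choose the integer $r$ so that
$\xi=j2^{-r}$ satisfies
\begin{equation}\label{eq:xi}
 16\epsilon/(a^2\eta)<\xi\le32\epsilon/(a^2\eta).
\end{equation}
Then $4^r<m^2/\epsilon^2\le2^n$, and $2^r\ge6n$ for small $\epsilon_0$. Take
the first pair $H,\Sigma$ given by Lemma~\ref{l:sets}(b), and put
$N=|\Sigma|$.

In both cases $\Sigma$ is separating, it can be described in $O(\log n)$
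bits, and $N\ge c_1m(k+m)/\epsilon^2$ for a constant $c_1>0$.

\emph{The sources.} Write $[u]_B$ for the point of $[-B,B]$ nearest to $u$.
Note that
\begin{equation}\label{eq:clip}
 |u-[u]_B|\le u^2/(4B),\qquad |u-[u]_{1/2}|\le3u^6 .
\end{equation}
For $\theta\in\{-1,1\}^\Sigma$ define
\[
 f_\theta=N^{-1/2}\sum_{s\in\Sigma}\theta_s\chi_s,\qquad
 p_\theta=1+[af_\theta]_{1/2}-U\bigl([af_\theta]_{1/2}\bigr).
\]
Then $\|f_\theta\|=1$, $U(f_\theta)=0$ and $0\le p_\theta\le2$. So
$P_\theta=p_\theta U$ is a source with probabilities at most $2^{1-n}$. If
$m\le k$, define also, for the blocks $I$,
\[
 f_I=(k')^{-1/2}\sum_{s\in I}\theta_s\chi_s,\qquad g_I=[f_I]_{1/a},\qquad
 g_\theta=M^{-1/2}\sum_Ig_I .
\]

Call $\theta$ \emph{regular} if $\|f_\theta\|_6\le2$ and, in the case
$m\le k$, also $\|f_\theta-g_\theta\|\le a$. Let $\theta$ be uniformly
random. By (F1) and Markov's inequality, the first condition fails with
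probability at most $15/64$. For a fixed $x$ the variables $f_I(x)-g_I(x)$
are independent and symmetric, and by (\ref{eq:clip}) their second moments
are at most $3a^2/16$. Hence $\E\|f_\theta-g_\theta\|^2\le3a^2/16$, and the
second condition fails with probability at most $3/16$. So more than half of
all $\theta$ are regular. For these, (\ref{eq:clip}) gives
\begin{equation}\label{eq:rho}
 p_\theta=1+af_\theta+\rho_\theta,\qquad \|\rho_\theta\|\le2a^2,\qquad
 \|\rho_\theta\|_1\le384a^6\le a^4/4 .
\end{equation}

\emph{Reduction to one stegosystem.} Call a system \emph{active} if
$\Pr(t\ge1)\ge\delta/2$ when its input is uniform. Since $p_\theta\le2$, a
system with $\Pr(t\ge1)\ge\delta$ for some $P_\theta$ is active. We will
prove the following, with a constant $c_2>0$.
\begin{quote}
$(*)$ For every active system, the probability that $\theta$ is regular and
the system is $(k,m,\epsilon)$-secure for $P_\theta$ is at most $e^{-c_2N}$.
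\end{quote}
At most $2^{c_2N-1}$ systems have complexity at most $c_2N-1$. By $(*)$ and
the union bound, there is a regular $\theta$ for which none of the active
ones among them is secure. This implies the theorem.

To prove $(*)$, fix an active system. Let $S_\theta$ be its output
distribution for the source $P_\theta$. Let $w(x')=\sum_x\kappa(x,x')$ be
the density of its output for the uniform source, and put
$\Delta=U((w-1)_+)=U((1-w)_+)$.

\emph{Systems with a bias of their own.} Suppose that $\Delta>a^4$. Let
$B=\{w>1\}$ and $\beta(x)=\sum_{x'\in B}\kappa(x,x')-1_B(x)$. Then
$|\beta|\le1$ and $U(\beta)=\Delta$. For regular $\theta$, (\ref{eq:rho})
gives
\[
 S_\theta(B)-P_\theta(B)=\langle p_\theta,\beta\rangle
 >\tfrac34a^4+a\langle f_\theta,\beta\rangle .
\]
By Bessel's inequality and (F1), $\langle f_\theta,\beta\rangle\ge-a^3/4$
except with probability at most $e^{-Na^6/32}$. Outside this event the test
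$1_B(x_1)$ has advantage greater than $a^4/2\ge\epsilon_0$. Its complexity
given $\st$ and $m$ is $O(1)$, so $(*)$ holds. From now on assume that
$\Delta\le a^4$.

\emph{The perturbation is weakened.} Eve will discount the words that the
system produces too often, using the weight $\tau=1/\max\{1,w\}$. She can
compute it from $\st$. Define
\[
 (Tf)(x')=\tau(x')\sum_x\kappa(x,x')f(x).
\]
The matrix of $T$ is non-negative, and its row and column sums are at most
$1$. Hence $\|T\|\le1$. The measures $\tau P_\theta$ and $\tau S_\theta$
have densities $q_1=\tau p_\theta$ and $q_2=Tp_\theta$, both with values in
$[0,2]$. We have $1-T1=(1-w)_+$ and $0\le1-\tau\le\min\{1,(w-1)_+\}$. So
$\|1-T1\|$ and $\|1-\tau\|$ are at most $\sqrt\Delta\le a^2$. For regular
$\theta$ it follows from (\ref{eq:rho}) that
\begin{equation}\label{eq:q}
 \|q_1-1-af_\theta\|\le4a^2,\qquad \|q_2-1-aTf_\theta\|\le3a^2 .
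\end{equation}

Let $\Pi$ be the orthogonal projection onto the span of
$\{\chi_s:s\in\Sigma\}$. By Bessel's inequality,
\[
 \E_\theta\|\Pi Tf_\theta\|^2
 =\frac1N\sum_{s,s'\in\Sigma}\langle T^*\chi_s,\chi_{s'}\rangle^2
 \le\frac1N\sum_{s\in\Sigma}\|T^*\chi_s\|^2 .
\]
Since $\Sigma$ is separating, for every $x$ we have
\begin{align*}
 \frac1N\sum_{s\in\Sigma}(T^*\chi_s)(x)^2
 &=\sum_{x',x''}\kappa(x,x')\kappa(x,x'')\tau(x')\tau(x'')\,
    \frac1N\sum_{s\in\Sigma}\chi_s(x'+x'')\\
 &\le1-\frac14\sum_{x'}\kappa(x,x')\bigl(1-\kappa(x,x')\bigr)\\
 &\le1-\frac18\Pr(t\ge1\mid x).
\end{align*}
The last step uses (\ref{eq:kappa}): if $x'$ decodes to a non-empty message,
then $\kappa(x,x')\le1/2$. As the system is active,
$\E_\theta\|\Pi Tf_\theta\|^2\le1-\delta/16=1-4\eta$, and so
$\E_\theta\|\Pi Tf_\theta\|\le1-2\eta$. The function
$\theta\mapsto\|\Pi Tf_\theta\|$ is convex and $N^{-1/2}$-Lipschitz. By
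(F2),
\begin{equation}\label{eq:weak}
 \|\Pi Tf_\theta\|\le1-\eta
\end{equation}
except with probability at most $e^{-N\eta^2/8}$. It remains to break the
system for every regular $\theta$ that satisfies (\ref{eq:weak}).

\emph{The test for $m\le k$.} By (\ref{eq:q}) and (\ref{eq:weak}),
$\langle q_1-q_2,f_\theta\rangle\ge a\eta-7a^2$ and $\|q_1-q_2\|\le3a$.
Since $\|f_\theta-g_\theta\|\le a$, we get
$\langle q_1-q_2,g_\theta\rangle\ge a\eta-10a^2\ge a\eta/2$. So some block
$I$ has $\langle q_1-q_2,g_I\rangle\ge a\eta/(2\sqrt M)$.

Eve marks each message $x$ independently with probability
$(2+a\tau(x)g_I(x))/4$, which is a rational number in $[1/4,3/4]$. A mark is
more likely under $P_\theta$ than under $S_\theta$ by at least
$a^2\eta/(8\sqrt M)$. She raises an alarm if the number of marks is below
the threshold $J$ of (F3). By (\ref{eq:M}), her advantage is at least
\[
 c_0\min\bigl\{1,\ a^2\eta\sqrt{m/M}/8\bigr\}
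 \ge\min\{c_0,2\epsilon\}>\epsilon .
\]
Given $\st$ and $m$, this test is determined by $k'$, $M$, the pair $(I,J)$
and the $k'$ signs in the block $I$. There are at most $Mm\le2^n$ pairs. So
its conditional complexity is at most $k/4+n+O(\log n)\le k$.

\emph{The test for $m>k$.} Let $\Phi(x,x')=\tau(x)\tau(x')H(x+x')$. Let
$\mu$ be $P_\theta$ or $S_\theta$, and let $q$ be $q_1$ or $q_2$
accordingly. For any functions $u,u'$,
\begin{equation}\label{eq:form}
 \sum_{x,x'}\mu(x)\mu(x')\,u(x)u'(x')\,\Phi(x,x')
 =\sum_s\widehat H(s)\,\widehat{qu}(s)\,\widehat{qu'}(s).
\end{equation}
The right side is at most $2^{-r}\|qu\|\,\|qu'\|$ in absolute value, and
$\|qu\|^2\le2U(qu^2)\le2\mu(u^2)$. So Lemma~\ref{l:test} applies to both
sources with $\sigma=2^{1-r}$.

Now take $u=u'=1$ in (\ref{eq:form}). Recall that $\widehat H$ equals
$2^{-r}$ on $\Sigma$, vanishes at $0$, and lies in $[-2^{-r},0]$ elsewhere.
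From (\ref{eq:q}) and (\ref{eq:weak}) we obtain
\begin{align*}
 2^rP_\theta^2(\Phi)&\ge(a-4a^2)^2-(4a^2)^2=a^2(1-8a),\\
 2^rS_\theta^2(\Phi)&\le\bigl(a(1-\eta)+3a^2\bigr)^2\le a^2(1-\eta+3a).
\end{align*}
The difference is at least $a^2(\eta-11a)\ge a^2\eta/2$. Eve applies
$W_\Phi$ to the first $2j$ messages. By Lemma~\ref{l:test} and
(\ref{eq:xi}), for small $\epsilon_0$ her advantage is at least
\[
 \xi a^2\eta/8-O(\xi^2)\ge\xi a^2\eta/16>\epsilon .
\]
The test has rational values and is determined by $\st$, $m$ and $r$, so its
conditional complexity is $O(\log n)$. This proves $(*)$ with
$c_2=\min\{a^6/32,\eta^2/8\}$.
\end{proof}

\section{Possible extensions}

Our definitions assume that Alice treats the messages separately, and that
Eve is given the stegosystem (Kerckhoffs's principle). The term quadratic in
$m$ needs both assumptions.

\begin{theorem}\label{th:ext}
Under the assumptions of Theorem~\ref{th:up}, each of the following exists
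with complexity $O(mdk/\epsilon^2)$.

(a) A stegosystem on $A^{mn}$ that is $(k,1,\epsilon)$-secure for $P^m$ and
has speed at least $h(P)/n-\epsilon-\log(mn+1)/(mn)$.

(b) A stegosystem on $A^n$ with $\E t\ge h(P)-2-\log(n+1)$, against which
every test on $m$ messages with $K(W\mid n,m)\le k$ has advantage at most
$\epsilon$.
\end{theorem}

\begin{proof}
(a) Run the iteration from the proof of Theorem~\ref{th:up} for the source
$P^m$ and one observation. The new model is now the distribution $R$ itself,
so a round is described in $k+O(1)$ bits. By (\ref{eq:gain}) it decreases
the divergence by at least $\epsilon^2/16$, and the initial divergence is at
most $md$. The speed follows from (\ref{eq:ell}) as before.

(b) Let $\mathcal W$ be the set of the tests in question. It does not depend
on the stegosystem. It can be listed completely once $n,m,k$ and its
cardinality are known, which takes $O(k)$ bits. The iteration in (a), run
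with these tests, gives a rational distribution $R$ on $(A^n)^m$ of
complexity $O(mdk/\epsilon^2)$ such that $|R(W)-P^m(W)|\le\epsilon/4$ for
all $W\in\mathcal W$. (Again we may take $\epsilon$ to be a power of $2$.)
Now search for a dyadic $Q$ on $A^n$ such that
\[
 h(Q)>\lfloor h(P)\rfloor-1,\qquad
 |Q^m(W)-R(W)|<\epsilon/2\quad\text{for all }W\in\mathcal W .
\]
Given the integer $\lfloor h(P)\rfloor$, the solutions can be enumerated.
Every dyadic $Q$ close enough to $P$ is a solution, so the search ends. For
the first solution found, $\st[Q]$ has the required complexity and security.
The bound on $\E t$ is (\ref{eq:ell}) with $P'=Q$.
\end{proof}

Thus, in the setting of Corollary~\ref{cor} with $m>k$, either change saves
a factor of order at least $m/k$ in the worst case. Fresh private randomness
does not have this effect. The proof of Theorem~\ref{th:low} uses the
encoder only through the rational matrix $\kappa$ and
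inequality~(\ref{eq:kappa}), so it also covers encoders that toss a bounded
number of coins for each message.

Two questions remain open. For sources of entropy at least $n-d$ with large
$d$, our bounds differ by a factor of at most $O(d^2)$, and we do not know
the right dependence on $d$. Also, the lower bound is proved for one draw
from the source per message. If Alice may draw many covertexts, as in the
extension considered in \cite{rk}, she can learn part of what she would
otherwise have to store. It would be interesting to know how many draws are
needed before (\ref{eq:law}) changes.

\end{document}
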